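# Minimax rates for smooth projected density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smooth projection estimator of Battey and Liu fits a Gaussian mixture to a pilot density estimate by least squares at the data points. Its target is the $L_2(P)$ projection of the true density on the mixture class. We determine the minimax rate for estimating this target over Hölder balls, for every smoothness $s$ and dimension $d$, up to a power of $\log\log n$. The rate is nearly parametric if and only if $s\ge(\sqrt7-1)d/6$. Below this threshold, the exponent of the squared error is $3s(3s+2d)/\{(s+d)(3s+d)\}$. Both the threshold and the exponent differ from those of classical quadratic functional estimation. The upper bound is attained by a mixture with $O((\log n/\log\log n)^d)$ components, fitted to a leave-one-out histogram whose bins are narrowest where the data are sparse.

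## 1 Introduction

A Gaussian mixture with few components is a convenient summary of a large sample, whether or not the sample comes from a mixture. When it does not, the fitted mixture estimates a projection of the true density. One may hope that the projection is much easier to estimate than the density itself.

Let $Y_1,\dots,Y_n$ be drawn independently from a distribution $P$ with density $f_0$ on $\mathbb R^d$. Battey and Liu (2014) compute a pilot estimate of $f_0$ and regress its values at the data points on a mixture class. The population version of their procedure is the mixture $f_0^*$ that minimises $\int(f_0-f)^2dP$. Their main result, Theorem 4.4, asserts that a pilot with error of order $r_n^{-1}$ yields an estimate of $f_0^*$ with error $o_p(r_n^{-1})$. It does not say how large the gain is, or how large it could be.

We answer both questions for Gaussian location mixtures. Put

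$$
s_*=\frac{\sqrt7-1}{6}\,d,\qquad \gamma(s)=\frac{3s(3s+2d)}{(s+d)(3s+d)},
$$

so that $\gamma$ is increasing, $\gamma(s_*)=1$ and $d/4<s_*<d/3$. Define

$$
\rho_n(s)=\begin{cases}n^{-\gamma(s)}(\log n)^{d(6s+d)/(6s+2d)},&s<s_*,\\ n^{-1}(\log n/\log\log n)^d,&s\ge s_*.\end{cases}\tag{1.1}
$$

We prove that, over a Hölder ball of smoothness $s$, the minimax squared $L_2(P)$ risk for estimating $f_0^*$ lies between constant multiples of $\rho_n(s)(\log\log n)^{-3d}$ and $\rho_n(s)$. The density need not be a mixture, be bounded away from zero, or satisfy a tail condition.

No pilot converges in $L_2$ faster than $r_n^{-1}=n^{-s/(2s+d)}$ uniformly over the ball. Since $\gamma(s)>4s/(2s+d)$, our estimator replaces $o_p(r_n^{-1})$ by $o_p(r_n^{-2})$ when $s<s_*$, and by a nearly parametric rate otherwise.

## 2 Background

### 2.1 Faster rates through projection

Some restriction on the pilot is needed in Theorem 4.4 of Battey and Liu (2014). Let $f_0$ be the standard normal density $\phi$, and take the pilot $\phi(\cdot-\bar Y)$, where $\bar Y$ averages the first $r_n^2$ observations. This pilot has error of exact order $r_n^{-1}$ and is its own projection. We therefore work with an explicit pilot.

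The revised arXiv version of that paper gives a rate for the criterion function and proves consistency of its minimiser (Theorems 2.10 and 2.11 there). We know of no earlier minimax result for $f_0^*$.

### 2.2 Rates for Gaussian mixtures

When $f_0$ is itself a Gaussian location mixture, the minimax integrated squared error is of order $(\log n)^{d/2}/n$ (Kim and Guntuboyina, 2022). Nguyen et al. (2025) attain it by least squares with respect to Lebesgue measure. Sharp Hellinger rates are given by Chen and Wu (2026) and Wang and Li (2026).

The population criteria of Lebesgue least squares and maximum likelihood are linear in $f_0$, up to terms not involving $f$. In contrast, $\int(f_0-f)^2dP$ contains the quadratic functional $\int ff_0^2$, so the smoothness of $f_0$ affects the rate.

### 2.3 Difficulty in regions of low density

The classical squared error rate for quadratic functionals is $n^{-1}+n^{-8s/(4s+d)}$, with an elbow at $d/4$. It is attained by U-statistics built on projection kernels (Bickel and Ritov, 1988; Birgé and Massart, 1995; Laurent, 1996; Robins et al., 2008). We use such statistics too. However, the curvature of our criterion is proportional to $f_0$, and our lower bound shows that the classical rate is unattainable for $s<s_*$.

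Two of our devices are adapted from the testing of discrete distributions. Diakonikolas and Kane (2016) control the variance of collision counts by means of one plus a preliminary count. Valiant (2011) and Chan et al. (2014) prove lower bounds in which heavy atoms conceal collisions among light ones. The density level $n^{-s/(s+d)}$, which is critical below, also appears in Patschkowski and Rohde (2016) and Han et al. (2020).

## 3 Methodology

### 3.1 Notation

Fix $M>0$ and rescale so that the component variance is one. Let

$$
\bar{\mathcal F}_d=\Big\{\int\phi(\cdot-\mu)\,dG(\mu):G\text{ a probability measure on }[-M,M]^d\Big\}.
$$

Let $\bar{\mathcal F}_d^S$ be the subclass in which $G$ has at most $S$ atoms, and let $\mathcal D=\bar{\mathcal F}_d-\bar{\mathcal F}_d$.

We write $\|\cdot\|_P$ for the $L_2(P)$ norm, and $\|\cdot\|_2$ and $\|\cdot\|_A$ for the Lebesgue $L_2$ norms on $\mathbb R^d$ and on a set $A$. The volume of $A$ is $|A|$. Put $Q(f)=\|f_0-f\|_P^2$. The class $\bar{\mathcal F}_d$ is convex, compact in the supremum norm, and consists of analytic functions. Hence $Q$ has a unique minimiser $f_0^*$ over it, and

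$$
\int(f_0-f_0^*)(f-f_0^*)\,dP\le0\qquad(f\in\bar{\mathcal F}_d).\tag{3.1}
$$

With $j=\lceil s\rceil-1$, the ball $\mathcal H(s,L)$ consists of the densities on $\mathbb R^d$ whose derivatives of orders $0,\dots,j$ are bounded by $L$, and whose derivatives of order $j$ are $(s-j)$-Hölder with constant $L$.

Throughout, $n$ is sufficiently large, and constants $c,C>0$ depend only on $d,M,s,L$ unless stated otherwise. Degrees of polynomials are total degrees. Set

$$
\lambda=\log\log n,\qquad K=\lceil10\log n/\lambda\rceil,\qquad \mathcal V=\{\phi p:\deg p\le K\},\qquad S_n=\dim\mathcal V\asymp(\log n/\lambda)^d.
$$

### 3.2 General framework

Let $n_1=\lfloor n/2\rfloor$, and let $\hat f_i$ be a pilot value at $Y_i$ for $i\le n_1$. Define

$$
Q_n(f)=\frac1{n_1}\sum_{i=1}^{n_1}\{\hat f_i-f(Y_i)\}^2.
$$

A *smooth projection estimator on* $\mathcal F\subseteq\bar{\mathcal F}_d$ is a measurable $\hat f_n^*\in\mathcal F$ with $Q_n(\hat f_n^*)\le\inf_{\mathcal F}Q_n+C/n$. From now on the pilot is that of §3.3.

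### 3.3 A histogram pilot with variable bins

Put $\sigma=\min(s,s_*)$ and

$$
w=n^{-1/(\sigma+d)},\qquad b=w^\sigma,\qquad h^{3\sigma+d}=(\log n)^{d/2}\,b/n^2.\tag{3.2}
$$

Then $nbw^d=1$, $h\le w$ and $h^{3\sigma}\ge n^{-\gamma(\sigma)}\ge1/n$. Also $(\log n)^{d/2}h^{3\sigma}\le\rho_n(s)$, with equality when $s<s_*$.

Partition $\mathbb R^d$ into cubes of side $w$, called *cells*. Let $N_A$ be the number of $Y_{n_1+1},\dots,Y_n$ in cell $A$. Divide $A$ into cubes, called *bins*, of side

$$
h_A=w\Big/\Big\lceil\frac{w}{h(1+N_A)^{1/d}}\Big\rceil.
$$

Thus

$$
h_A\le h(1+N_A)^{1/d},\qquad h_A^{-d}\le C\{w^{-d}+h^{-d}(1+N_A)^{-1}\}.\tag{3.3}
$$

Let $\Pi$ be the orthogonal projection in $L_2(\mathbb R^d)$ onto the functions that are polynomials of degree at most $3d$ on each bin. Its kernel $\Pi(x,y)$ vanishes unless $x$ and $y$ share a bin, and is bounded by $Ch_A^{-d}$ on $A\times A$. The pilot values are

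$$
\hat f_i=\frac1{n_1-1}\sum_{j\le n_1,\ j\ne i}\Pi(Y_i,Y_j).
$$

They satisfy $|\hat f_i|\le Ch^{-d}\le Cn^3$. The same pilot serves for all $s\ge s_*$ and all $L$.

## 4 Theoretical results

We first show that few components are needed. The argument is the usual moment matching one (see Ghosal and van der Vaart, 2001).

**Lemma 4.1.** *Every $f\in\bar{\mathcal F}_d$ is within $n^{-4}$ of an element of $\mathcal V$ in the supremum norm. If $S>S_n$, a minimiser of $Q_n$ over $\bar{\mathcal F}_d^S$ is a smooth projection estimator on $\bar{\mathcal F}_d$.*

*Proof.* In $\phi(y-\mu)=\phi(y)e^{-|\mu|^2/2}e^{y\cdot\mu}$, truncate the series for the last factor at degree $K$. Since $\phi(y)|y|^j\le\sqrt{j!}$, the error is at most
$$
\sum_{j>K}(M\sqrt d)^j/\sqrt{j!}=n^{-5+o(1)}.
$$
Integrating against $G$ proves the first claim. By Carathéodory's theorem, the same element of $\mathcal V$ arises from a mixing measure with at most $S_n+1$ atoms. The two mixtures differ by at most $2n^{-4}$, so their values of $Q_n$ differ by at most $C/n$. $\square$

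The next theorem is our main result. It is proved in §7, together with Theorem 4.3.

**Theorem 4.2.** *Let $d\ge1$ and $M,s,L>0$, and let $\hat f_n^*$ be a smooth projection estimator on $\bar{\mathcal F}_d$. Then*

$$
\sup_{f_0\in\mathcal H(s,L)}\mathbb E\|\hat f_n^*-f_0^*\|_P^2\le C\rho_n(s).\tag{4.1}
$$

*There is $L_0=L_0(d,M,s)$ such that, for $L\ge L_0$,*

$$
\inf_{\tilde f}\sup_{f_0\in\mathcal H(s,L)}\mathbb E\|\tilde f-f_0^*\|_P^2\ge\frac{c\,\rho_n(s)}{(\log\log n)^{3d}},\tag{4.2}
$$

*where the infimum is over all estimators based on $Y_1,\dots,Y_n$.*

The upper bound extends to non-convex classes under a growth condition.

**Theorem 4.3.** *Let $f_0\in\mathcal H(s,L)$ and $\mathcal F\subseteq\bar{\mathcal F}_d$. Suppose that, for some $f^*\in\mathcal F$ and $\kappa>0$,*

$$
Q(f)-Q(f^*)\ge\kappa\|f-f^*\|_P^2\qquad(f\in\mathcal F).\tag{4.3}
$$

*Then any smooth projection estimator on $\mathcal F$ satisfies $\mathbb E\{Q(\hat f_n^*)-Q(f^*)\}\le C\rho_n(s)$, where $C$ also depends on $\kappa$.*

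By (3.1), condition (4.3) holds for $\bar{\mathcal F}_d$ with $\kappa=1$. Thus Theorem 4.3 implies (4.1). It also gives bounds in unweighted norms.

**Corollary 4.4.** *Fix $f_0\in\mathcal H(s,L)$.*

*(i) For the estimator on $\bar{\mathcal F}_d$ and any bounded set $B$, $\mathbb E\sup_B|\hat f_n^*-f_0^*|^2\le n^{o(1)}\rho_n(s)$.*

*(ii) If $\mathcal F=\bar{\mathcal F}_d^S$ and (4.3) holds with $\|\cdot\|_2$ in place of $\|\cdot\|_P$, then the estimator on $\mathcal F$ satisfies $\mathbb E\|\hat f_n^*-f^*\|_2^2=O(\rho_n(s))$.*

*Proof.* The density $f_0$ is bounded away from zero on some cube. Facts (P2) and (P3) of §6 then give $\sup_B|v|\le e^{O(K)}\|v\|_P$ for $v\in\mathcal V$. Since $e^{O(K)}=n^{o(1)}$, (i) follows from Lemma 4.1 and (4.1). For (ii), use $\|\cdot\|_P^2\le L\|\cdot\|_2^2$ and Theorem 4.3. $\square$

**Remark 4.5.** Part (ii) treats the finite mixtures of Battey and Liu's Theorem 4.4, whose proof also uses quadratic growth of the criterion. The condition holds if the minimising parameter is interior, is unique up to relabelling, and has a nonsingular Hessian. We do not claim that the rate is optimal for fixed $S$.

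## 5 Discussion

### 5.1 The origin of the exponent

The following heuristic may help in reading §7. Locally, $f_0^*$ tries to match $\int f_0^2/\int f_0$. Consider a region where $f_0$ has average level $a=h^s$. Oscillations of width $h$ and height $a$ change this ratio by order $a$, which costs $a^3$ in squared $L_2(P)$ loss. They produce about $n^2a^2h^d$ additional pairs of observations at distance $h$.

The region may also contain sparse bumps of height $b$ and width $w$. Each holds only $O(1)$ observations, so they cannot be reliably located and removed. They contribute about $n^2abh^d$ close pairs. The oscillations are therefore hidden when $n^2a^2h^d\lesssim(n^2abh^d)^{1/2}$. Up to logarithms, equality here is (3.2).

### 5.2 Remaining questions

The two bounds in Theorem 4.2 differ by a power of $\log\log n$, and for $s<s_*$ the pilot uses the value of $s$. In that range, our least favourable densities place most of their mass far from $[-M,M]^d$. Faster rates may be possible under support restrictions.

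## 6 Appendix A: further propositions

We use four classical facts about polynomials $p$ of degree at most $k\ge1$ on a fixed cube (see Timan, 1963; DeVore and Lorentz, 1993). The constants depend only on the cube.

- **(P1)** $\|\nabla p\|\le Ck^2\|p\|$ in both $L_2$ and $L_\infty$ (Markov).
- **(P2)** $\|p\|_{L_\infty}\le Ck^d\|p\|_{L_2}$ (Nikolskii).
- **(P3)** The absolute values of the coefficients of $p$ sum to at most $e^{Ck}\|p\|_{L_\infty}$.
- **(P4)** A 1-Lipschitz function is uniformly within $C/k$ of some such $p$ (Jackson).

Every $f\in\bar{\mathcal F}_d$ inherits from its components the bounds

$$
|\log(f/\phi)(y)|\le C(1+|y|),\qquad |\partial^\nu f(y)|\le C_\nu(1+|y|)^{|\nu|}f(y).\tag{6.1}
$$

In particular, the derivatives of each fixed order are uniformly bounded over $\mathcal D$.

Proposition 6.1 takes the place of a lower bound on $f_0$. For a cube $I$, write $F_I=\sup_If_0$.

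**Proposition 6.1.** *There is $C_0$ with the following property. If $f_0\in\mathcal H(s,L)$, $I$ is a cube of side $t\le1$, and $F_I\ge C_0t^s$, then $\int_Ip^2dP\ge cF_I\int_Ip^2$ whenever $\deg p\le2d$. Consequently, $F_I\le C\{P(I)/|I|+t^s\}$ for every cube of side $t\le1$.*

*Proof.* On $I$ we have $|f_0-T|\le Ct^s$ for a Taylor polynomial $T$ of degree less than $s$. By scaling and compactness, $\int_Ip^2|T|\ge c\sup_I|T|\int_Ip^2$. Use $f_0\ge|T|-Ct^s$ and take $C_0$ large. The last claim follows with $p=1$. $\square$

The lower bounds require many mixtures with prescribed local behaviour. Put

$$
k=\lfloor\log n/\lambda^2\rfloor,\qquad\Lambda=\lfloor\log n/\lambda^3\rfloor,\qquad\epsilon=M/(4k).
$$

Let $m\in\bar{\mathcal F}_d$ be the mixture with equal weights on the grid $\Gamma=\{0,\epsilon,\dots,4k\epsilon\}^d$.

**Proposition 6.2.** *Fix $\delta,C_1>0$. Let $W=y_0+[-\ell,\ell]^d$, where $|y_0|\le2\sqrt{\log n}$ and $1\le\ell\le\sqrt{\log n}/\lambda^3$. Let $0<\eta\le n^{-\delta}\phi(y_0)$. If $t:W\to[-\eta,\eta]$ has Lipschitz constant at most $C_1\eta\Lambda/\ell$, then some $f\in\bar{\mathcal F}_d$ satisfies $\sup_W|f-m-t|=o(\eta)$, uniformly in $W$, $\eta$ and $t$.*

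*Proof.* Introduce the coordinates
$$
z_j=\frac{e^{\epsilon(y_j-y_{0j})}-1}{\epsilon\ell}.
$$
Since $\epsilon\ell\to0$, the image of $W$ is a cube in $[-2,2]^d$, and the inverse map is $2\ell$-Lipschitz there. Extend $t$, as a function of $z$, to $[-2,2]^d$ by nearest point projection. By (P4), a polynomial $p_1$ of degree at most $k$ approximates it with error $C\eta\Lambda/k=o(\eta)$.

The function $\phi(y_0)/\phi(y(z))$ is analytic on the polydisc $\max_j|z_j|\le4$. There the logarithm of its modulus is $O(\ell\sqrt{\log n})=o(k)$. By Cauchy's estimate, its Taylor polynomial $p_2$ of degree $k$ has relative error at most $e^{o(k)}2^{-k}$ on $[-2,2]^d$. Hence $p=p_1p_2/\phi(y_0)$ satisfies
$$
\phi(y)p(z)=t(y)+o(\eta)\qquad(y\in W).
$$
By (P3), its absolute coefficients sum to at most $e^{Ck}\eta'$, where $\eta'=\eta/\phi(y_0)$.

We next correct the total mass. Let $q(z)=\{|z|/(4\sqrt d)\}^{4k}$. Since $\deg p\le2k$, we have $|p|\le\eta'q$ outside a ball of fixed radius. Thus $|p|\le\eta'(e^{C'k}+q)$ everywhere. On one of the unit balls centred at $\pm\sqrt k\,e_1$, we have $\phi(y)\ge e^{-k}$ and $|z_1|\ge\sqrt k/(2\ell)\to\infty$. It follows that $\int\phi(y)q(z)\,dy\ge e^{C'k}$. We may therefore choose $|\xi|\le2\eta'$ so that
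$$
u(y)=\phi(y)\{p(z)-\xi q(z)\}
$$
integrates to zero. On $W$, the correction is at most $2\eta e^{o(k)}2^{-4k}=o(\eta)$.

A monomial in $z$ of degree at most $4k$ is a linear combination of the functions $e^{\mu\cdot(y-y_0)}$, $\mu\in\Gamma$. Its absolute coefficients sum to at most $(2/\epsilon)^{4k}=n^{o(1)}$. Also
$$
\phi(y)e^{\mu\cdot(y-y_0)}=e^{|\mu|^2/2-\mu\cdot y_0}\phi(y-\mu).
$$
Hence $u=\sum_{\mu\in\Gamma}c_\mu\phi(\cdot-\mu)$ with $\sum c_\mu=0$ and $\sum|c_\mu|\le n^{-\delta+o(1)}\le(4k+1)^{-d}$. So $f=m+u$ belongs to $\bar{\mathcal F}_d$. $\square$

The last proposition allows us to truncate a mixture while leaving its projection almost unchanged.

**Proposition 6.3.** *There is a smooth $\Psi$ with $0\le\Psi\le1+o(1)$, equal to one for $|y|^2\le\lambda^2-1$ and to zero for $|y|\ge\lambda$, such that*

$$
\int\phi^3\,\Psi(\Psi-1)\,p=0\qquad(\deg p\le3K).
$$

*Its derivatives of each fixed order are bounded by a power of $\log n$.*

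*Proof.* Take $\Psi(y)=\psi(|y|^2-\lambda^2+1)$. After averaging over spheres, it suffices that $\psi(\psi-1)$ be orthogonal on $[0,1]$ to polynomials of degree at most $3K$, with weight
$$
\omega(x)=e^{-3x/2}\{1+x/(\lambda^2-1)\}^{d/2-1}\asymp1.
$$

Let $\delta=K^{-3}$. Choose smooth $[0,1]$-valued functions $\psi_0,\psi_1$ with $j$th derivatives $O(\delta^{-j})$, as follows. The function $\psi_0$ equals one on $(-\infty,1-\delta]$ and zero on $[1,\infty)$. The function $\psi_1$ is supported in $(0,1-\delta)$ and equals one on $[\delta,1-2\delta]$.

By (P2), $\int\psi_1p^2\omega\ge c\int_0^1p^2$ for $\deg p\le3K$. So there is a unique such $p$ for which $\psi_0(\psi_0-1)+\psi_1p$ has the required orthogonality. Testing against $p$ gives $\int_0^1p^2\le C\delta\sup_{[0,1]}|p|$. By (P2) again, $\sup_{[0,1]}|p|\le C/K$. Set
$$
\psi=\psi_0+\tfrac12\big(\sqrt{1+4\psi_1p}-1\big).
$$
Then $\psi(\psi-1)=\psi_0(\psi_0-1)+\psi_1p$. The derivative bounds follow from (P1). $\square$

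## 7 Appendix B: proofs of main results

### 7.1 Proof of Theorem 4.3

Constants may depend on $\kappa$. Hölder balls are nested up to a change of radius, and neither the pilot nor $\rho_n(s)$ changes with $s\ge s_*$. We may therefore assume $s\le d/3$.

Let $P_{n_1}$ be the empirical measure of $Y_1,\dots,Y_{n_1}$. Define

$$
U(g)=\frac1{n_1}\sum_{i\le n_1}g(Y_i)\{\hat f_i-f^*(Y_i)\}-\int g(\Pi f_0-f^*)\,dP,\qquad\Delta(g)=\int g(\Pi f_0-f_0)\,dP.
$$

With $g=\hat f_n^*-f^*\in\mathcal D$, the inequality $Q_n(\hat f_n^*)\le Q_n(f^*)+C/n$ gives

$$
Q(\hat f_n^*)-Q(f^*)\le(P-P_{n_1})g^2+2U(g)+2\Delta(g)+C/n.\tag{7.1}
$$

We call the first three terms on the right I, II and III, and bound each uniformly over $\mathcal D$.

**Control over I.** We use the localisation argument of Bartlett et al. (2005). Let
$$
Z(r)=\sup\{|(P-P_{n_1})g^2|:g\in\mathcal D,\ \|g\|_P\le r\},\qquad r\ge n^{-1/2}.
$$
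Symmetrisation, contraction and Lemma 4.1 give $\mathbb EZ(r)\le Cr\sqrt{S_n/n}$. The functions $g^2$ in this supremum are uniformly bounded and have variance at most $Cr^2$. By Talagrand's inequality (Bousquet, 2002), with probability at least $1-e^{-x}$,
$$
Z(r)\le2\mathbb EZ(r)+C\big(r\sqrt{x/n}+x/n\big).
$$
For $r^2=C'(S_n+x)/n$ with $C'$ large, the right side is at most $\kappa r^2/4$. Since $\mathcal D$ is star-shaped about zero, on the same event
$$
Z:=\sup_{g\in\mathcal D}\{(P-P_{n_1})g^2-\tfrac\kappa4\|g\|_P^2\}\le\kappa r^2/4.
$$
Integrating over $x$ yields $\mathbb EZ\le CS_n/n\le C\rho_n(s)$.

**Control over II.** Let $e_1,\dots,e_{S_n}$ be an $L_2(P)$-orthonormal basis of $\mathcal V$, and put $X^2=\sum_jU(e_j)^2$. Lemma 4.1 and $|\hat f_i|\le Cn^3$ give
$$
|U(g)|\le X(\|g\|_P+2n^{-4})+C/n.
$$
Conditionally on the counts $N_A$, each $U(e_j)$ is a centred U-statistic. By Hoeffding's variance formula, its conditional variance is at most

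$$
\frac Cn\big\{\|e_j(\Pi f_0-f^*)\|_P^2+\|\Pi(e_jf_0)\|_P^2\big\}+\frac C{n^2}\sum_AF_Ah_A^{-d}\int_Ae_j^2\,dP.
$$

The expression in braces is bounded, since $\|\Pi f_0\|_\infty\le C$ and $\|\Pi(e_jf_0)\|_P^2\le L\|e_jf_0\|_2^2\le L^2$.

Proposition 6.1 gives $F_A\le Cb\{1+nP(A)\}$, while the binomial count satisfies $\mathbb E(1+N_A)^{-1}\le C/\{1+nP(A)\}$. By (3.3), $\mathbb E(F_Ah_A^{-d})\le C(n+bh^{-d})$. Therefore

$$
\mathbb EX^2\le CS_n\Big(\frac1n+\frac b{n^2h^d}\Big)=CS_n\Big(\frac1n+\frac{h^{3\sigma}}{(\log n)^{d/2}}\Big)\le C\rho_n(s).
$$

**Control over III.** There is a union $D$ of cells, with $|D|\le C(\log n)^{d/2}$, outside which every $g\in\mathcal D$ is bounded by $1/n$. Let $p$ vanish outside $D$ and equal a Taylor polynomial of $g$ of degree $2d$ on each cell in $D$. Since $w^{2d}\le1/n$, we have $\|g-p\|_\infty\le C/n$. Thus $|\Delta(g)-\Delta(p)|\le C/n$.

On a bin $I\subset A$, let $T$ be the Taylor polynomial of $f_0$. Both $f_0-T$ and $f_0-\Pi f_0$ are $O(h_A^s)$ on $I$, and the latter is orthogonal to $pT$. Hence

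$$
|\Delta(p1_I)|\le C\min\Big\{h_A^s\int_I|p|\,dP,\ \ h_A^{2s}\int_I|p|\Big\}.\tag{7.2}
$$

If $F_I<C_0h_A^s$, use the first bound. Otherwise use the second, with Proposition 6.1. In either case, the Cauchy–Schwarz inequality gives
$$
|\Delta(p1_I)|\le Ch_A^{3s/2}|I|^{1/2}\|p1_I\|_P.
$$
When $F_A\ge C_0b$, we instead sum the second bound in (7.2) over the bins of $A$ and apply Proposition 6.1 to the whole cell, which is allowed because $b\ge w^s$. Thus $|\Delta(p1_A)|\le C\beta_A|A|^{1/2}\|p1_A\|_P$, where

$$
\beta_A^2=\begin{cases}h_A^{3s},&F_A<C_0b,\\ h_A^{4s}/F_A,&F_A\ge C_0b.\end{cases}
$$

Summing over cells gives $|\Delta(p)|\le C\beta\|p\|_P$, with $\beta^2=\sum_{A\subset D}|A|\beta_A^2$.

The mean of $N_A$ is at most $F_A/b$, so $\mathbb E(1+N_A)^u\le C(1+F_A/b)^u$ for $0<u\le2$. By (3.3), $\mathbb E\beta_A^2\le Ch^{3s}$ in the first case. In the second,
$$
\mathbb E\beta_A^2\le Ch^{4s}(F_A/b)^{4s/d}/F_A.
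$$
If $4s\le d$, this is at most $Ch^{4s}/b\le Ch^{3s}$. If $4s>d$, it is at most $C(h^d/b)^{4s/d}\le n^{-4s/d+o(1)}$, because (3.2) gives $h^d/b\le(\log n)^{d/2}/n$. We conclude that
$$
\mathbb E\beta^2\le C(\log n)^{d/2}h^{3s}+C/n\le C\rho_n(s).
$$

Substituting the three bounds in (7.1), we obtain
$$
Q(\hat f_n^*)-Q(f^*)\le\tfrac\kappa2\|g\|_P^2+Z+C(X^2+\beta^2+1/n).
$$
By (4.3), the first term on the right is at most half of the left side. Taking expectations completes the proof. $\square$

### 7.2 Proof of Theorem 4.2

It remains to prove (4.2). We use Assouad's lemma in the following form (see Tsybakov, 2009, Chapter 2). Let $t_1,\dots,t_J$ have disjoint supports, let $\tau$ be uniform on $\{0,1\}^J$, and put $t_\tau=\sum_j\tau_jt_j$. Suppose that changing one coordinate of $\tau$ changes the conditional law of the data by at most $1/2$ in total variation. Then, for every estimator $\tilde f$ and measurable set $\Omega$,

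$$
\mathbb E\|\tilde f-m-t_\tau\|_\Omega^2\ge\frac18\sum_j\|t_j\|_\Omega^2.\tag{7.3}
$$

To locate $f_0^*$, we use the following consequence of (3.1). For any $f\in\bar{\mathcal F}_d$,

$$
\|f_0^*-f\|_P^2\le\int(f_0^*-f)\,f_0(f_0-f).\tag{7.4}
$$

The *core* of a cube is the concentric cube of half the side. Fix $\chi,\zeta\in C_c^\infty((0,1)^d)$ such that $0\le\chi\le1$, $\chi=1$ on the core, $\int\zeta=0$ and $0<\|\zeta\|_\infty\le1/2$. Write $\chi_I,\zeta_I$ for their affine copies on a cube $I$, with unchanged height.

Let $f_\infty$ be the density $\chi/\int\chi$ translated by $n$ along the first axis. It will carry any unused mass. All members of $\bar{\mathcal F}_d$ are smaller than $n^{-4}$ on its support.

#### The case $s\ge s_*$

Divide $\Omega=[0,1]^d$ into $J=\lfloor\Lambda/\lambda\rfloor^d$ equal cubes $I_j$. Set $t_j=\eta\zeta_{I_j}$, where $\eta^2=\varepsilon J/n$ and $\varepsilon$ is a small constant. Given $\tau$, let
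$$
f_0=m\Psi+t_\tau+\Big(1-\int m\Psi\Big)f_\infty.
$$

By (6.1), $m$ has comparable masses on the shells $\lambda^2-1\le|y|^2\le\lambda^2$ and $\lambda^2\le|y|^2\le\lambda^2+1$. Since $\Psi\le1+o(1)$ on the first and vanishes on the second, $\int m\Psi\le1$. Also $f_0\ge c$ on $\Omega$, so $f_0$ is a density.

On the first shell, $m$ and its derivatives are $O(e^{-\lambda^2/3})$, which is smaller than every negative power of $\log n$. The derivatives of $t_\tau$ tend to zero. Hence $f_0\in\mathcal H(s,L_0)$.

Neighbouring densities have chi-squared divergence at most $C\eta^2/J=C\varepsilon/n$. Thus (7.3) applies for small $\varepsilon$, and its right side is at least $c\eta^2$.

Proposition 6.2, with $W=[-\lambda,\lambda]^d$, supplies $m_\tau\in\bar{\mathcal F}_d$ such that $m_\tau=m+t_\tau+o(\eta)$ on $W$. On this cube,
$$
f_0(f_0-m_\tau)=m^2\Psi(\Psi-1)+o(\eta)f_0.
$$
Let $g=f_0^*-m_\tau$. By Lemma 4.1, $gm^2=\phi^3p+O(n^{-4})$ with $\deg p\le3K$. Proposition 6.3 and (7.4) now give
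$$
\|g\|_P^2\le o(\eta)\|g\|_P+n^{-3}.
$$
So $\|f_0^*-m-t_\tau\|_\Omega=o(\eta)$, uniformly in $\tau$. By (7.3), the minimax risk is at least $c\eta^2\asymp\rho_n(s)\lambda^{-3d}$.

#### The case $s<s_*$

**Step 1: scales.** Put $a=h^s$ and $\theta=a/b$. By (3.2), both $h/w$ and $\theta$ are bounded by negative powers of $n$, and

$$
nbw^d=1,\qquad a^3\ge1/n,\qquad n^2a^3h^d/b=(\log n)^{d/2}.\tag{7.5}
$$

Let $\ell=\sqrt{\log n}/\lambda^3$. By (6.1) and continuity, there is $y_0$ with $|y_0|\le2\sqrt{\log n}$ such that $\min_Wm=b$, where $W=y_0+[-\ell,\ell]^d$. Both $m$ and $\phi$ equal $bn^{o(1)}$ uniformly on $W$. Put $\bar m=\max_Wm$.

Divide $W$ into $J=\Lambda^d$ equal *blocks* $W_j$, each of volume of order $(\log n)^{-d/2}$. Subdivide dyadically into *boxes* $B$, then cells $A$, then bins $I$. Take their sides to be of orders $\bar m^{1/s}$, $w$ and $h$ respectively, each at most a quarter of the preceding side. Note that $\bar m^{1/s}=wn^{o(1)}$, so $\bar m|B|=n^{-1+o(1)}$. Let $y_B$ be the centre of $B$. By (6.1), $m=(1+o(1))m(y_B)$ on $B$.

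Set $t_j=\varepsilon a\chi_{W_j}$, where $\varepsilon$ is a small constant. Proposition 6.2, with $\eta=a$, supplies $m_\tau\in\bar{\mathcal F}_d$ such that $m_\tau=m+t_\tau+o(a)$ on $W$.

**Step 2: a random density.** The construction uses a small constant $\alpha$, functions $T_B$ and numbers $r_B\in[0,1]$, all specified below. Only the $r_B$ depend on $\tau$.

Independently for each box, declare $B$ *tall* with probability $\pi_B=a/m(y_B)\le\theta$. On a tall box put $f_0=T_B$. In any other box, independently for each cell $A\subset B$, put

$$
f_0=\begin{cases}\alpha b\chi_A&\text{with probability }\theta,\\ \alpha a(\chi_A+r_Bu_A)&\text{with probability }1-\theta.\end{cases}
$$

Here $u_A=\sum_I\pm\zeta_I$, with independent fair signs, and the sum is over the bins in the core of $A$. Outside $W$, put $f_0=(1-\Sigma)f_\infty$, where $\Sigma=\int_Wf_0$.

We choose $T_B$ so that, when $r_B=0$,

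$$
\int_Bp\ \mathbb E\{f_0(f_0-m)\}=0\qquad(\deg p\le6d).\tag{7.6}
$$

To do so, let $H_B$ be the mean of $f_0(f_0-m)$ given that $B$ is not tall, with $r_B=0$. Then $|H_B|\le C\alpha a\,m(y_B)$. Rescale $B$ to the unit cube. Take a $[0,1]$-valued $\tilde\chi\in C_c^\infty((0,1)^d)$ that equals one on $[\alpha,1-\alpha]^d$. For small $\alpha$, this set contains the support of $\chi$. Let $p_B$ be the polynomial of degree at most $6d$ for which
$$
\frac{m^2}{m(y_B)^2}\{\tilde\chi(\tilde\chi-1)+\chi p_B\}+\frac{(1-\pi_B)H_B}{a\,m(y_B)}
$$
is orthogonal to all such polynomials. The Gram matrix of this linear system is uniformly positive definite, and its right side is $O(\alpha)$. So $p_B$ has coefficients $O(\alpha)$. Fix $\alpha$ so small that $|\chi p_B|\le1/8$, and set
$$
T_B=m\big\{\tilde\chi+\tfrac12(\sqrt{1+4\chi p_B}-1)\big\}.
$$
Then $T_B(T_B-m)=m^2\{\tilde\chi(\tilde\chi-1)+\chi p_B\}$, which proves (7.6). Moreover $0\le T_B\le2m$, and $T_B\ge m/2$ on the core of $B$.

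We have $\Sigma\le2\bar m|W|=o(1)$, so $f_0$ is a density. At each of the three scales, its pieces are compactly supported in disjoint open cubes. A piece on a cube of side $t$ has $j$th derivatives $O(t^{s-j})$. Hence $f_0\in\mathcal H(s,L_0)$ for every realisation.

Let $\Omega$ be the union of the cores of those cells that lie in cores of boxes. Then

$$
f_0\ge\alpha a/2\ \text{ on }\Omega,\qquad|\Omega\cap B|=4^{-d}|B|.\tag{7.7}
$$

On $W$, the mean $\bar f=\mathbb Ef_0$ does not depend on the $r_B$, and $\bar f\le Ca$. On $B$, the oscillations increase $\mathbb Ef_0^2$ by $r_B^2\xi_B$, where
$$
\xi_B=(1-\pi_B)(1-\theta)\alpha^2a^2\sum_{A\subset B}u_A^2
$$
is non-random and $\int_B\xi_B\asymp a^2|B|$. Finally, set

$$
r_B^2=t_\tau(y_B)\int_B\bar f\Big/\int_B\xi_B\ \le\ C\varepsilon.\tag{7.8}
$$

This is at most one for small $\varepsilon$. For $B\subset W_j$ it depends on $\tau$ only through $\tau_j$, and vanishes when $\tau_j=0$.

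**Step 3: the projection.** We show that, conditionally on $\tau$ and uniformly in it,

$$
\mathbb E\|f_0^*-m-t_\tau\|_W^2=o(a^2|W|).\tag{7.9}
$$

Let $\mathcal A$ be the operator that averages over each box. For $v\in\mathcal V$, (P1) and the bounds on $\phi$ in Step 1 give $\|\nabla v\|_W\le n^{o(1)}\|v\|_W$. The boxes have polynomially small sides. The Poincaré inequality and (7.7) therefore yield

$$
\|v-\mathcal Av\|_W=o(1)\|v\|_W,\qquad\|v\|_\Omega\ge c\|v\|_W,\tag{7.10}
$$

uniformly over $\mathcal V$.

Put $g=f_0^*-m_\tau$ and $\Phi=f_0(f_0-m_\tau)$. Choose $v\in\mathcal V$ with $\|g-v\|_\infty\le2n^{-4}$. On $B$, the mean $\mathbb E\Phi$ is the sum of the mean appearing in (7.6) and
$$
R=r_B^2\xi_B-(m_\tau-m)\bar f.
$$
On each box, $g$ is within $n^{-4}$ of its Taylor polynomial of degree $6d$. So (7.4) and (7.6) give

$$
\|g\|_P^2\le\int_WvR+\int_Wv(\Phi-\mathbb E\Phi)+n^{-3}.\tag{7.11}
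$$

We have $|R|\le Ca^2$. Also $\mathcal AR=o(a^2)$, by (7.8) and the fact that $m_\tau-m=t_\tau(y_B)+o(a)$ on $B$. By (7.10), the first integral in (7.11) is $o(a^2|W|^{1/2})\|v\|_W$.

The second integral is at most $X\|v\|_W$, where now $X^2=\sum_j\{\int_We_j(\Phi-\mathbb E\Phi)\}^2$ for an $L_2(W)$-orthonormal basis $(e_j)$ of $\mathcal V$. The boxes are independent, and $\Phi^2\le C\bar m^3f_0$ on $W$. Hence
$$
\mathbb EX^2\le\sum_j\sum_B\|e_j\|_B^2\,\mathbb E\|\Phi\|_B^2\le CS_n|B|\bar m^3a=n^{-1+o(1)}ab^2=o(a^4),
$$
where the last step uses (7.5).

By (7.7) and (7.10), the left side of (7.11) is at least $ca\|v\|_W^2-n^{-3}$. Therefore
$$
\|v\|_W^2\le CX^2/a^2+o(a^2|W|)+Cn^{-3}/a.
$$
Taking expectations proves (7.9).

**Step 4: neighbouring hypotheses.** Let $\tau$ and $\tau'$ differ only in coordinate $j$. We compare the laws of the data after averaging over the random density. A Poisson process with intensity $2nf_0$ has at least $n$ points with probability $1-o(1)$. It therefore suffices to bound the total variation distance in the Poisson model by $1/4$.

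The law of $\Sigma$ does not depend on $\tau$, and
$$
\operatorname{Var}\Sigma\le2\bar m|B|\,\mathbb E\Sigma\le n^{-1+o(1)}a=o(1/n).
$$
Poisson laws with means $x$ and $x'$ are within $|\sqrt x-\sqrt{x'}|$ in total variation. At a cost of $o(1)$, we may thus replace the intensity outside $W$ by $2n(1-\mathbb E\Sigma)f_\infty$. The points outside $W$ are then independent of those inside and carry no information.

Condition on the set of tall boxes, whose law does not depend on $\tau$. The cells are now independent. The two laws differ only on cells $A$ in the non-tall boxes of $W_j$. On such a cell they are $\theta\mathbb T+(1-\theta)\mathbb S_r$, with $r=0$ and $r=r_B$. Here $\mathbb T$ is the Poisson law with intensity $\nu_0=2n\alpha b\chi_A$, and $\mathbb S_r$ is the average over the signs of the Poisson laws with intensities $2n\alpha a(\chi_A+ru_A)$.

Poisson laws satisfy
$$
\int\frac{d\mathbb P_\nu\,d\mathbb P_{\nu'}}{d\mathbb P_{\nu_0}}=\exp\int\frac{(\nu-\nu_0)(\nu'-\nu_0)}{\nu_0}.
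$$
Recall that $\int u_A=0$ and that $\chi_A=1$ on the support of $u_A$. The chi-squared divergence on the cell is therefore at most

$$
\frac1\theta\int\frac{(d\mathbb S_{r_B}-d\mathbb S_0)^2}{d\mathbb T}=\frac{e^{c_A}}\theta\Big\{\mathbb E\exp\Big(\frac{2n\alpha a^2r_B^2}b\int u_Au_A'\Big)-1\Big\},\tag{7.12}
$$

where $u_A'$ is an independent copy of $u_A$ and $c_A=2n\alpha b^{-1}(b-a)^2\int\chi_A\le C$.

The integral $\int u_Au_A'$ is a sum of $O((w/h)^d)$ independent signs, each multiplied by $O(h^d)$. Since $\cosh x\le e^{x^2/2}$, the expectation in (7.12) is at most
$$
\exp(C\varepsilon^2n^2a^4h^dw^d/b^2)=\exp\{C\varepsilon^2(\log n)^{d/2}\theta w^d\},
$$
by (7.5). The exponent tends to zero, so (7.12) is at most $C\varepsilon^2(\log n)^{d/2}w^d$. A block contains $O((\log n)^{-d/2}w^{-d})$ cells. The chi-squared divergence between the product laws is thus at most $e^{C\varepsilon^2}-1$. For small fixed $\varepsilon$, the required total variation bound follows.

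**Step 5: conclusion.** By Step 4, (7.3) applies. By (7.7), its right side is at least $ca^2|W|$. Combining this with (7.9) gives $\mathbb E\|\tilde f-f_0^*\|_\Omega^2\ge ca^2|W|$ under the prior. Using (7.7) once more,
$$
\sup_{f_0\in\mathcal H(s,L)}\mathbb E\|\tilde f-f_0^*\|_P^2\ge ca^3|W|\asymp h^{3s}(\log n)^{d/2}\lambda^{-3d}=\rho_n(s)\lambda^{-3d}.\qquad\square
$$
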